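# The Price of Competing With the Best Weighted Vote in Conformal Distributed Remote Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the guarantees of conformal sensor fusion can be strengthened when the feedback consists of error rates. A deterministic server fuses the binary masks of $K$ sensors under a long-term constraint $\alpha$ on the false negative rate (FNR). Each target occupies between a fraction $\pi\le1/4$ and one half of the labels. Existing guarantees compare the false positive rate (FPR) with that of the best sensor. We compare it with the total error, FNR plus FPR, of the best weighted vote. For fixed $\alpha<1/2$ and large $K$, the optimal multiplicative factor $\Gamma$, in the worst case over the number of labels, satisfies
$$\log\Gamma=\Theta\big(\log K+\min\{K,\log(1/\pi)\}\big).$$
Without a lower limit on the target size, the factor is therefore exponential in $K$. When $K$ exceeds a constant times $\log^2(K/\pi)$, it lies between $\sqrt K/(\pi\log(K/\pi))$ and $K/\pi$, up to constants. The lower bounds hold with unlimited capacity and with feedback on the error rates of every sensor. The upper bounds are attained by a protocol, not computationally efficient, that observes only its own FNR and FPR.

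## I. Introduction

A sensor network is useful because its sensors can jointly resolve what none of them resolves alone. Cameras with partial views of a scene are a typical case. A guarantee for such a network should ideally refer to the best way of combining the sensors.

### A. From the Best Sensor to the Best Vote

Zhu et al. [1] introduced communication-constrained distributed conformal risk control (CD-CRC) for multi-label tasks such as segmentation. Sensors send binary masks, and a server thresholds a weighted vote of them. The protocol meets long-term FNR and capacity constraints on every data sequence. Its FPR is bounded by a multiple of the FPR of the best single sensor, plus additive terms [1, Theorem 4].

The design problem in [1], however, optimizes over all combining weights and global thresholds. The best sensor may be no better than chance while some vote is nearly perfect. In the experiments of [1], the learned weights concentrate on one sensor, although the sensors have different views. We ask whether any deterministic protocol can compete with the best vote, and at what price.

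### B. The Role of Feedback

If the true mask were revealed after each decision, a standard weighted-majority argument would settle the question. In [1], the server is told only error rates. We show that this makes the price depend on the size of the target. The table lists the factors for fixed $\alpha<1/2$, large $K$, and targets covering at most half of the labels.

| Benchmark | Feedback | Target size | Factor |
|---|---|---|---|
| Best sensor | Rates of all sensors | Any | $O(1)$, standard |
| Best vote | True mask | Any | $O(1)$, standard |
| Best vote | Error rates | Any | $2^{\Theta(K)}$ |
| Best vote | Error rates | At least $\pi\le 1/4$, with $K\gtrsim\log^2(K/\pi)$ | $\Omega\big(\frac{\sqrt K}{\pi\log(K/\pi)}\big)$ and $O\big(\frac K\pi\big)$ |

### C. Related Work

*Online conformal methods:* Long-term risk control through feedback is developed in [3], [4], and combined with weighted voting in [2], on which [1] builds. Our rule of marking every label when the FNR budget is exhausted is a version of the safeguard in [3], [4]. The cost of enforcing coverage in online conformal prediction is studied in [5], [6]. We know of no earlier upper or lower bound for competing with the best vote from error-rate feedback.

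*Expert advice:* We use the multiplicative update of [7]. With bandit feedback and 0–1 loss, deterministic learners pay a factor proportional to the number of classes [8]. Here every possible mask would be a class.

*Statistical queries:* This literature is the closest in technique, since an error rate answers a statistical query [9]. Halfspaces can be learned by first putting the data in a well-spread position [10], [11]. Forster's theorem [16] bounds their query dimension [12], and Grothendieck's inequality relates margins to discrepancy [15]. Lemma 2 combines these two tools, with a reweighting that makes the bound proportional to the current disagreement among votes.

In the other direction, halfspaces cannot be learned from polynomially many correlation queries when the distribution is unknown [13]. Reference [14] chooses distributions that hide low-order correlations. Our exponential bound has a similar cause: a small target acts as an unknown distribution over the labels. Our adversary keeps many hypotheses consistent with one answer, as in [18]. The setting differs from these works in that the answers are exact, the target changes in every round, and each query is a decision whose errors are charged.

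### D. Contributions and Organization

The results below concern deterministic protocols and targets covering at most half of the labels.

- For arbitrarily small targets, we show that a protocol can be forced to an FPR of about $1-2\alpha$ while a fixed vote has error exponentially small in $K$.
- For targets of size at least $\pi\le1/4$ and $K\gtrsim\log^2(K/\pi)$, we force an FPR close to $1-\alpha$, which is what ignoring the sensors achieves. A fixed vote has error of order $\pi\log(K/\pi)/\sqrt K$.
- We give a protocol with factor $O\big((K/\alpha)\min\{1/(\alpha\pi),2^K\}\big)$ that uses only its own FNR and FPR.

Sec. II defines the problem, and Sec. III states the lower bounds. Sec. IV describes the protocol, which is analyzed in Sec. V. Sec. VI concludes. Proofs are in the Appendix.

## II. System Model and Problem Definition

### A. Setting

A *mask* is a vector in $\{0,1\}^L$, identified with the set of labels it marks. Operations on vectors are entrywise, $\mathbf 1$ is the all-one mask, and $\mu(W)=\frac1L\sum_lW_l$.

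At time $t$, the sensors produce masks $U_1^t,\dots,U_K^t$, and the server outputs a mask $V^t$. The target $Y^t$ is *admissible*, meaning that it is nonempty and
$$\pi\le\mu(Y^t)\le1/2,$$
where $\pi\in[0,1/4]$ is known. The value $\pi=0$ places no lower limit on the size. The sequences are otherwise arbitrary.

The FNR, the FPR and the total error of a mask $W$ are
$$N(W,Y)=\frac{\mu((1-W)Y)}{\mu(Y)},\qquad P(W,Y)=\frac{\mu(W(1-Y))}{1-\mu(Y)},\qquad E=N+P.$$
We write $N^t=N(V^t,Y^t)$ and $P^t=P(V^t,Y^t)$.

After each decision, the server receives one of two kinds of feedback.

1. *Global feedback* is the pair $(N^t,P^t)$, as in [1, Sec. II-B].
2. *Local feedback* consists of the counts $|Y^t|$, $|V^t\cap Y^t|$ and $|U_k^t\cap Y^t|$ for all $k$. It determines the rates of the server and of every sensor, including the local FPRs that CD-CRC uses to update its weights.

A *protocol* computes $V^t$ deterministically from the past feedback and the sensor masks up to time $t$. Its output need not be a vote.

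### B. Design Problem

A *vote* is a function $f(x)=\mathbb 1\{\sum_k\beta_kx_k\ge\vartheta\}$ on $\{0,1\}^K$, with $\beta_k\ge0$, $\sum_k\beta_k=1$ and $\vartheta\in\mathbb R$. The set $\mathcal F$ of distinct votes has at most $2^{K^2+1}$ elements [21]. Applying $f$ label by label to the sensor masks gives a mask $f^t$. The benchmark is
$$E_T^*=\min_{f\in\mathcal F}\frac1T\sum_{t=1}^TE(f^t,Y^t).$$
The FPR alone would not serve as a benchmark, because the vote that marks nothing has zero FPR.

Fix $\alpha\in(0,1)$. A factor $\Gamma$ is *achievable* if, for every $L$, there are a protocol and numbers $\epsilon_T\to0$ such that all admissible sequences satisfy
$$\frac1T\sum_{t=1}^TN^t\le\alpha+\epsilon_T,\qquad\frac1T\sum_{t=1}^TP^t\le\Gamma E_T^*+\epsilon_T.\tag{1}$$
Let $\Gamma_{\rm glo}$ and $\Gamma_{\rm loc}$ be the infima of the achievable factors under the two kinds of feedback. Then $\Gamma_{\rm loc}\le\Gamma_{\rm glo}$.

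We bound $\Gamma_{\rm loc}$ from below and $\Gamma_{\rm glo}$ from above. The lower bounds also apply to protocols with adaptive local thresholds and compression: give the sensors binary scores, so that the masks contain everything they could transmit.

## III. Limits of Error-Rate Feedback

### A. Indistinguishable Targets

Both lower bounds answer every decision with feedback that is nearly consistent with most members of a family of votes.

**Lemma 1.** *Fix sensor masks $U_1,\dots,U_K$, a finite family of votes $(f_z)$, and numbers $a,b,\varepsilon>0$. Suppose that, for every mask $V$, there are admissible targets $(Y_z)$ such that:*

1. *all of them produce the same local feedback for $V$;*
2. *the resulting rates of $V$ satisfy $P+aN\ge b$;*
3. *the average over $z$ of $E(f_z,Y_z)$ is at most $\varepsilon$.*

*Then, for every protocol and every $T$, some admissible sequence has $E_T^*\le\varepsilon$ and $P^t+aN^t\ge b$ for all $t\le T$. In particular, $\Gamma_{\rm loc}\ge(b-a\alpha)/\varepsilon$.*

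*Proof:* See Appendix A.

### B. Small Targets

**Theorem 1.** *Let $n\ge50$ be an integer with $2n+1\le K$ and $\pi\le4^{-n}$. There is $L\le4^n$ such that, for every protocol with local feedback and every $T$, some admissible sequence satisfies*
$$E_T^*\le5e^{-0.08n}\quad\text{and}\quad P^t+2N^t\ge1-3e^{-0.01n}\ \text{ for all }t\le T.$$
*Hence $\Gamma_{\rm loc}\ge\frac15(1-2\alpha-3e^{-0.01n})\,e^{0.08n}$.*

*Proof:* See Appendix B.

Each vote in the construction marks a small Hamming ball of sensor patterns. By concentration of measure, a decision that omits a noticeable fraction of the patterns omits part of almost every ball. The target is placed in the omitted part, and a second target label with the complementary pattern cancels its effect on the local counts.

For large $n$, the benchmark vote has FNR below $\alpha$. It is thus a feasible fixed solution of the design problem in [1] when the capacity is unconstrained.

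### C. Targets of Prescribed Size

For $\pi=0$, Theorem 1 is exponential in $K$. For larger targets it gives only a small power of $1/\pi$. The next result gives the correct power.

**Theorem 2.** *Let $0<\pi\le1/4$ and $\Lambda=\log_2(K/\pi)$, and let $u$ be an integer with $12\le u\le\sqrt K/(9\Lambda)$. There is $L$ such that, for every protocol with local feedback and every $T$, some admissible sequence satisfies*
$$E_T^*\le\frac{25\pi}u\quad\text{and}\quad P^t\ge\Big(1-\frac6u\Big)(1-N^t)\ \text{ for all }t\le T.$$
*Hence, if $K\ge(108\Lambda)^2$,*
$$\Gamma_{\rm loc}\ge\frac{(1-\alpha)\sqrt K}{500\,\pi\Lambda}.\tag{2}$$

*Proof:* See Appendix C.

A server that ignores the sensors attains $P=1-N$ on average, by alternating between the empty and the all-one mask. For large $u$, Theorem 2 says that no protocol does appreciably better.

If the target equaled a vote exactly, the local counts would identify it, by Chow's theorem [17]. In the construction, the target is very close to a vote, yet every sensor has FNR and FPR exactly $1/2$. The number of labels is very large, because all counts must agree exactly.

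## IV. Conformal Risk Control With Probing

The protocol keeps a probability vector $w^t$ on $\mathcal F$, initially uniform. It usually outputs a conservative vote over votes, and it spends half of the FNR budget on decisions chosen to expose poor votes.

### A. Global Decision

If $\sum_{\tau<t}(N^\tau-\alpha)>0$, round $t$ is a *fallback round*. The server outputs $\mathbf 1$ and leaves its weights and counters unchanged.

All other rounds are *active*. In an active round the server computes
$$R^t=\sum_fw_f^tf^t,\qquad S^t=\mathbb 1\{R^t\ge\theta\},\qquad\theta=\max\Big\{\frac{\alpha\pi}2,\,2^{-K-1}\Big\}.$$
The default decision is $S^t$. Its false alarms, as predicted by the weights, have mass
$$\rho^t=\mu(S^t(1-R^t)).$$

### B. Probing

For a mask $A$, let
$$\Phi^t(A)=\sum_fw_f^t\,\big|\mu(A(f^t-R^t))\big|.$$
This measures how much the votes disagree about the number of target labels in $A$.

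**Lemma 2.** *For any weights, any sensor masks and any mask $S$, some mask $A\le S$ satisfies*
$$\Phi^t(A)\ge\frac{\mu(S\min\{R^t,1-R^t\})}{4(K+1)}.$$

*Proof:* See Appendix D.

Let $A^t$ maximize $\Phi^t$ over the masks $A\le S^t$. The *probe* is $A^t$ if $\Phi^t(\mathbf 1)<\Phi^t(A^t)/2$. Otherwise, it is a single label of $S^t$, which reveals the size of the target.

An active round with $\rho^t>0$ has *level* $j\ge0$ if $2^{-j-1}<\rho^t\le2^{-j}$. The server keeps one counter per level and probes on every $\lceil2/\alpha\rceil$-th round of each level. Rounds with $\rho^t=0$ are never probes.

### C. Combining Weights Update

The errors of the votes are not observed, so each vote is charged the smallest error that the feedback permits:
$$\ell_f^t=\min\big\{E(f^t,Y):\ Y\text{ admissible},\ N(V^t,Y)=N^t,\ P(V^t,Y)=P^t\big\}.\tag{3}$$
Thus $0\le\ell_f^t\le E(f^t,Y^t)\le2$. The weights are updated as
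$$w_f^{t+1}\propto w_f^t\,(1-\ell_f^t/4),\tag{4}$$
and we write $\bar\ell^t=\sum_fw_f^t\ell_f^t$.

### D. Summary of the Protocol

At each time $t$, the server proceeds as follows.

1. If the accumulated FNR exceeds its budget, it outputs $\mathbf 1$ and ends the round.
2. Otherwise, it computes $S^t$ and $\rho^t$, and increments the counter of the current level, if any.
3. It outputs the probe if that counter is a multiple of $\lceil2/\alpha\rceil$, and $S^t$ otherwise.
4. It observes $(N^t,P^t)$ and applies (3) and (4).

## V. Theoretical Analysis

### A. Long-term FNR Constraint and FPR Objective

**Lemma 3.** *In every active round:*

1. *$P^t\le2(\rho^t+\bar\ell^t)$;*
2. *if the server does not probe, then $N^t\le\alpha/2+2\bar\ell^t$;*
3. *if the server probes, then $\bar\ell^t\ge\theta\rho^t/(16(K+1))$.*

*Proof:* See Appendix E.

**Theorem 3.** *For every $L$, every admissible sequence and every $T\ge1$, the protocol of Sec. IV, which uses only global feedback, satisfies*
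$$\frac1T\sum_{t=1}^TN^t\le\alpha+\frac1T,\qquad\frac1T\sum_{t=1}^TP^t\le\bar\Gamma\Big(E_T^*+\frac{6K^2}T\Big),$$
*where*
$$\bar\Gamma=\frac{540(K+1)}\alpha\min\Big\{\frac1{\alpha\pi},\,2^K\Big\}.$$

*Proof:* See Appendix F.

### B. Long-term Communication Constraint

Theorem 3 holds for all sensor masks, including masks that depend on past decisions. The sensors may therefore run the local threshold update of CD-CRC with the allocation $C/K$, where $C$ is the capacity. The proof of [1, Theorem 3] does not involve the fusion rule, so the capacity constraint remains satisfied. In that case $E_T^*$ refers to the masks actually transmitted, as does the best-sensor benchmark of [1].

### C. The Optimal Factor

**Corollary 1.** *Fix $\alpha\in(0,1/2)$ and let $\Gamma$ be either $\Gamma_{\rm loc}$ or $\Gamma_{\rm glo}$. For all sufficiently large $K$, uniformly in $\pi\in[0,1/4]$,*
$$\log\Gamma=\Theta\big(\log K+\min\{K,\log(1/\pi)\}\big).$$
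*If $\pi>0$ and $K\ge(108\log_2(K/\pi))^2$, then*
$$\frac{(1-\alpha)\sqrt K}{500\,\pi\log_2(K/\pi)}\le\Gamma\le\frac{540(K+1)}{\alpha^2\pi}.$$

*Proof:* Theorem 3 gives the upper bounds, and (2) gives the last lower bound. It remains to bound $\log\Gamma$ from below.

If $\log_2(1/\pi)\le K^{1/4}$, then (2) applies for large $K$ and gives $\Gamma\ge(1-\alpha)K^{1/4}/(1000\pi)$. Otherwise, apply Theorem 1 with $n=\lfloor\min\{(K-1)/2,\log_4(1/\pi)\}\rfloor$. This $n$ is at least $K^{1/4}/2-1$, so it dominates $\log K$. ∎

For $K$ of order $\log^2(1/\pi)$, with a large enough constant, the two bounds differ by a factor $O(\log^2(1/\pi))$. The dependence on $1/\pi$ is therefore optimal up to logarithms. In contrast, a factor $6/\alpha$ suffices whenever the server can evaluate the error of every rule in the benchmark class (Appendix F). This gives the first two rows of the table in Sec. I.

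## VI. Conclusions

For deterministic protocols with error-rate feedback, the best-sensor benchmark of CD-CRC can be replaced by the best weighted vote, at a price governed by the smallest target. Among targets covering at most half of the labels, the price is exponential in $K$ if they may be arbitrarily small. With enough sensors, it is $1/\pi$ up to a factor polynomial in $K$ and logarithmic in $1/\pi$.

We have not determined the constant in the exponent, the power of $K$ between $1/2$ and $1$, or the dependence on $\alpha$. The constants and the number of labels in the constructions are far from practical values, and the protocol enumerates all votes. The lower bounds do not cover randomized protocols whose guarantees hold only in expectation or with high probability.

## Appendix

### A. Proof of Lemma 1

Use the given sensor masks in every round. Inductively, let $V^t$ be the decision of the protocol, let $(Y_z^t)$ be the targets supplied for $V^t$, and return their common feedback.

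For every $z$, the protocol makes these same decisions on the sequence $Y_z^1,\dots,Y_z^T$. The average over $z$ of $\frac1T\sum_tE(f_z,Y_z^t)$ is at most $\varepsilon$, so some $z$ gives $E_T^*\le\varepsilon$. On that sequence, (1) implies $b\le\Gamma\varepsilon+a\alpha+(1+a)\epsilon_T$. Let $T\to\infty$. ∎

### B. Proof of Theorem 1

We use a standard concentration bound. If $\mathcal X,\mathcal Z\subset\{0,1\}^n$ are at Hamming distance at least $d$, their uniform probabilities satisfy
$$\Pr(\mathcal X)\Pr(\mathcal Z)\le e^{-d^2/n}.\tag{5}$$
Indeed, let $\bar d$ be the mean distance to $\mathcal X$. The bounded differences inequality [19] gives $\Pr(\mathcal X)\le e^{-2\bar d^2/n}$ and $\Pr(\mathcal Z)\le e^{-2(d-\bar d)_+^2/n}$, and $2\bar d^2+2(d-\bar d)_+^2\ge d^2$.

*Sensors and votes.* Put $\delta=e^{-0.01n}\le2/3$ and $J=\lceil e^{0.08n}\rceil$. The labels are the pairs $(x,j)$ with $x\in\{0,1\}^n$ and $0\le j\le J$, so $L=(J+1)2^n\le4^n$. For $k\le n$, sensor $k$ reports $x_k$ and sensor $n+k$ reports $1-x_k$. All other sensors report $\mathbb 1\{j=0\}$.

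For $z\in\{0,1\}^n$, give weight $1$ to the $n$ sensors that report $\mathbb 1\{x_k=z_k\}$ and weight $n$ to sensor $2n+1$, and use the threshold $0.7n$. After normalization, this is a vote $f_z$. It marks $(x,j)$ exactly when $j=0$ or $x$ is within distance $0.3n$ of $z$. By Hoeffding's inequality,
$$\mu(f_z)\le e^{-0.08n}+1/J\le2e^{-0.08n}.\tag{6}$$

*Targets.* A *candidate* is a set $\{(x,j),(\bar x,0)\}$ with $j\ge1$, where $\bar x$ is the complement of $x$. It is admissible because $4^{-n}\le2/L\le1/2$. Every sensor marks exactly one of its two labels. The local feedback for a decision $V$ therefore depends only on the *value* of the candidate, defined as the number of its labels in $V$.

Given $V$, we fix a value as follows.

- If the value $0$ or the value $1$ is taken by at least a fraction $\delta/2$ of the candidates, we fix such a value. Then $N\ge1/2$.
- Otherwise we fix the value $2$, which is taken by more than a fraction $1-\delta\ge\delta/2$. Then $V$ contains at least $(1-\delta)J2^n$ labels with $j\ge1$, only one of which is in the target. Hence
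$$P\ge\frac{(1-\delta)J2^n-1}{(J+1)2^n}\ge1-\delta-\frac2J\ge1-3\delta.$$

In both cases, $P+2N\ge1-3\delta$.

*Error of the votes.* Let $\mathcal X$ be the set of $x$ for which some candidate $\{(x,j),(\bar x,0)\}$ has the fixed value. Then $\Pr(\mathcal X)\ge\delta/2$. Let $Y_z$ be a candidate of that value whose $x$ is nearest to $z$.

By (5), this distance exceeds $0.3n$ for at most a fraction $(2/\delta)e^{-0.09n}=2e^{-0.08n}$ of all $z$. For those $z$ we have $N(f_z,Y_z)\le1/2$, and for the others $N(f_z,Y_z)=0$. By (6), $P(f_z,Y_z)\le4e^{-0.08n}$ for every $z$. The average total error is thus at most $5e^{-0.08n}$, and Lemma 1 applies with $a=2$ and $b=1-3\delta$. ∎

### C. Proof of Theorem 2

*Parameters.* Set
$$Q=\Big\lfloor\frac1{2\pi}\Big\rfloor,\qquad m=\lceil\log_2(KQ^3)\rceil,\qquad G=2^m,\qquad h=\Big\lfloor\frac K{24\Lambda}\Big\rfloor.$$
Then $Q\ge2$ and $2\pi\le1/Q\le4\pi$. Also $G\le K/(4\pi^3)$, so $m\le3\Lambda$. The hypothesis on $u$ gives $h\ge K/(48\Lambda)$ and $h/u^2\ge81\Lambda/48$. It follows that
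$$\frac{Q^2}G\le\frac{4\pi}K,\qquad2(G+1)e^{-2h/u^2}\le\frac K{\pi^3}\Big(\frac\pi K\Big)^4\le\frac\pi K.\tag{7}$$
Finally, put $D=G!$ and $J=D(u+1)(G+1)$.

*Sensors.* A label is a tuple $(i,b,j,a)$ with $1\le i\le h$, $1\le b\le Q$, $1\le j\le J$ and $0\le a<G$. The $G$ labels sharing $(i,b,j)$ form a *block*, and the $J$ blocks sharing $(i,b)$ form a *cell*. Each label has $3h+1$ registers of $m$ bits:
$$X_0=a,\qquad X_{i',p}=\big(a+b^p\,\mathbb 1\{i=i'\}\big)\bmod G\qquad(1\le i'\le h,\ p=0,1,2).$$
For every bit of every register, one sensor reports the bit and another reports its complement. This uses $2m(3h+1)\le8mh\le K$ sensors, and any remaining sensors are duplicates.

Within a block, each register takes every residue exactly once. Hence every sensor marks exactly half of every block.

*Votes.* For $z\in\{1,\dots,Q\}^h$, let $f_z=\mathbb 1\{q_z\le0\}$, where
$$q_z=\sum_{i'=1}^h\Big[(X_{i',2}-X_0)-2z_{i'}(X_{i',1}-X_0)+z_{i'}^2(X_{i',0}-X_0)\Big].$$
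The function $-q_z$ is affine in the bits. Negative coefficients can be moved to the complementary sensors, so $f_z$ is a vote.

Call a label *regular* if $a<G-Q^2$. On a regular label no register wraps around, so $q_z=(b-z_i)^2$, and $f_z$ marks the label exactly when $b=z_i$. By (7), at most a fraction $4\pi/K$ of each block is irregular.

*Bundles.* Fix a decision $V$. The *value* of a block is the number of its labels in $V$. In each cell, group the blocks into *bundles* of $D$ blocks with a common value, which we call the value of the bundle. Fewer than $(G+1)D$ blocks are left over, so we can keep exactly $B=u(G+1)$ bundles in each cell. Put
$$n=hB,\qquad r=n/u=h(G+1),\qquad s=n-2r.$$
Let $g_1\le\dots\le g_{Qn}$ be the values of all kept bundles, and define
$$\tau=\sum_{\nu=r+1}^{n-r}g_{Q\nu}.$$
The *$z$-bundles* are the $n$ kept bundles in the cells $(i,z_i)$.

Let $H(c)$ count the kept bundles of value at most $c$, and let $H_z(c)$ count the $z$-bundles among them. For uniformly random $z$, $H_z(c)$ is a sum of $h$ independent variables in $[0,B]$, and its mean is $H(c)/Q$. Call $z$ *good* if
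$$|H_z(c)-H(c)/Q|\le r\quad\text{for all }c\in\{0,\dots,G\}.$$
By Hoeffding's inequality, a union bound and (7), all but a fraction $\pi/K$ of the $z$ are good.

*Targets.* Let $z$ be good, and let $c_1\le\dots\le c_n$ be the values of the $z$-bundles. Take $r<\nu\le n-r$.

- From $H(g_{Q\nu})\ge Q\nu$ we get $H_z(g_{Q\nu})\ge\nu-r$, so $c_{\nu-r}\le g_{Q\nu}$.
- From $H(g_{Q\nu}-1)<Q\nu$ we get $H_z(g_{Q\nu}-1)<\nu+r$, so $c_{\nu+r}\ge g_{Q\nu}$.

Summing over $\nu$ gives
$$c_1+\dots+c_s\le\tau\le c_{2r+1}+\dots+c_n.$$
Slide a window of $s$ consecutive bundles from the first position to the last. If some window has sum $\tau$, let $Y_z$ be the union of its blocks.

Otherwise $\tau$ lies strictly between the sums $\sigma$ and $\sigma+\Delta$ of two consecutive windows, where $1\le\Delta\le G$. Take the blocks of the first of these windows, and replace $D(\tau-\sigma)/\Delta$ blocks of the departing bundle with blocks of the entering bundle. This number is an integer smaller than $D$, because $\Delta$ divides $G!$. Let $Y_z$ be the union of the resulting blocks.

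In either case, $Y_z$ is a union of $sD$ blocks from the cells $(i,z_i)$, and
$$|Y_z|=sDG,\qquad|V\cap Y_z|=D\tau,\qquad|U_k\cap Y_z|=sDG/2\ \text{ for all }k.$$
These counts do not depend on $z$. For $z$ that is not good, reuse the target of any good one. The common size is
$$y=\mu(Y_z)=\frac{u-2}{(u+1)Q},\qquad\text{so that}\qquad1-\frac3u\le Qy\le1.\tag{8}$$
In particular, $\pi\le y\le1/2$, and the targets are admissible.

*Error of the server.* Each $g_{Q\nu}$ with $\nu<n$ is at most the mean of the next $Q$ values. Hence $QD\tau\le|V|$, that is, $Qy(1-N)\le\mu(V)$. Since $\mu(V)=y(1-N)+(1-y)P$, (8) gives
$$P\ge\frac{Qy-y}{1-y}(1-N)\ge\Big(1-\frac6u\Big)(1-N).$$

*Error of the votes.* For good $z$, the vote $f_z$ misses only irregular labels of $Y_z$, so its FNR is at most $4\pi/K$. Each of its false alarms is irregular or lies in a cell $(i,z_i)$ outside $Y_z$. By (8), its FPR is at most
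$$2\Big(\frac1Q-y+\frac{4\pi}K\Big)\le\frac{24\pi}u+\frac{8\pi}K.$$
The remaining $z$ have total error at most $2$. The average total error is therefore at most $24\pi/u+14\pi/K\le25\pi/u$.

Lemma 1 now applies with $a=b=1-6/u\ge1/2$ and yields $\Gamma_{\rm loc}\ge(1-\alpha)u/(50\pi)$. If $K\ge(108\Lambda)^2$, take $u=\lfloor\sqrt K/(9\Lambda)\rfloor\ge\sqrt K/(10\Lambda)$ to obtain (2). ∎

### D. Proof of Lemma 2

We use two published results.

- *Forster's theorem* [16, Theorem 4.1]. Let $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge d$, be such that any $d$ of them are linearly independent. There is an invertible matrix $M$ for which the unit vectors $\xi_i=Mx_i/\|Mx_i\|$ satisfy $\sum_i\xi_i\xi_i^\top=(n/d)I$.
- *Grothendieck's inequality* [20]. For a real matrix $(a_{fl})$ and vectors $u_l,v_f$ of norm at most $1$, there are signs $\sigma_f,\tau_l$ with $\sum a_{fl}\langle u_l,v_f\rangle\le1.8\sum a_{fl}\sigma_f\tau_l$.

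Drop the time index. Put $d=K+1$ and $p_l=\min\{R_l,1-R_l\}$, and assume $\sum_{l\in S}p_l>0$, since otherwise there is nothing to prove.

Give label $l$ the point $(U_{1,l},\dots,U_{K,l},1)\in\mathbb R^d$. After lowering its threshold slightly, each vote $f$ has a vector $a_f$ whose inner product with this point is positive if $f_l=1$ and negative if $f_l=0$.

Choose $\kappa>0$ and integers $n_l\ge0$, for $l\in S$, with
$$0.9p_l\le\kappa n_l\le p_l,\qquad n=\sum_{l\in S}n_l\ge d.$$
Take $n_l$ copies of the point of label $l$. Perturb all copies so that any $d$ are linearly independent and none of the finitely many signs changes.

Apply Forster's theorem, and let $v_f$ be the unit vector along $M^{-\top}a_f$. For every copy $i$ of label $l$, the product $\langle\xi_i,v_f\rangle$ is positive if $f_l=1$ and negative if $f_l=0$. Let $u_l$ be the mean of the $\xi_i$ over the copies of $l$, or zero if there are none.

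If $f_l=1$, then $f_l-R_l\ge p_l$. If $f_l=0$, then $f_l-R_l\le-p_l$. Hence, for every $f$,
$$\sum_{l\in S}(f_l-R_l)\langle u_l,v_f\rangle\ge\kappa\sum_i|\langle\xi_i,v_f\rangle|\ge\kappa\sum_i\langle\xi_i,v_f\rangle^2=\frac{\kappa n}d\ge\frac{0.9}d\sum_{l\in S}p_l.$$
Average over $f$ with the weights $w_f$, and apply Grothendieck's inequality to $a_{fl}=w_f(f_l-R_l)$. This gives signs $\tau_l$ with
$$\sum_fw_f\Big|\sum_{l\in S}\tau_l(f_l-R_l)\Big|\ge\frac1{2d}\sum_{l\in S}p_l.$$
Split $S$ into $A^+$ and $A^-$ according to these signs. Then $\Phi(A^+)+\Phi(A^-)\ge\mu(Sp)/(2d)$, and one of the two masks has the required property. ∎

### E. Proof of Lemma 3

Drop the time index, and let $Y_f$ attain the minimum in (3). The decision $V$ has rates $(N,P)$ with respect to every $Y_f$. Both denominators in the definition of $E$ are at most $1$, so
$$\mu(|f-Y_f|)\le\ell_f.\tag{9}$$

*Part 1.* We have $V\le S$ and $\mu(Y_f)\le1/2$. Hence
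$$P\le2\mu(S(1-Y_f))\le2\mu(S(1-f))+2\ell_f.$$
Average over $f$.

*Part 2.* Here $V=S$. A label of $Y_f$ outside $S$ is either marked or missed by $f$, so
$$N\le\frac{\mu((1-S)f)}{\mu(Y_f)}+\ell_f.\tag{10}$$
If $\theta=\alpha\pi/2$, use $\mu(Y_f)\ge\pi$ and average over $f$. This gives $N\le\mu((1-S)R)/\pi+\bar\ell\le\alpha/2+\bar\ell$.

Suppose instead that $\theta=2^{-K-1}$. At most $2^K$ sensor patterns occur outside $S$, and each is marked by votes of total weight less than $\theta$. Votes of total weight at least $1/2$ thus mark nothing outside $S$. For these votes (10) gives $N\le\ell_f$, so $N\le2\bar\ell$.

*Part 3.* For $l\in S$ we have $\min\{R_l,1-R_l\}\ge\theta(1-R_l)$. By Lemma 2, the maximizer $A$ has $\Phi(A)\ge\theta\rho/(4(K+1))$. It suffices to show $\bar\ell\ge\Phi(A)/4$.

We use the inequality $\mathbb E|X-c|\ge\frac12\mathbb E|X-\mathbb EX|$, valid for every constant $c$. We also use two identities for a target $Y$ of size $y$ that gives $V$ the rates $(N,P)$:
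$$\mu(V)-P=y(1-N-P),\qquad\mu\big((V-\mu(V))Y\big)=y(1-y)(1-N-P).\tag{11}$$

Suppose first that $V$ is a single label $l$. The left side of the second identity is $(Y_l-y)/L\ne0$, so $N+P\ne1$. By the first identity, all $Y_f$ have the same size $y$. By (9), $|\mu(f)-y|\le\ell_f$. Hence $\bar\ell\ge\Phi(\mathbf 1)/2\ge\Phi(A)/4$.

Suppose now that $V=A$, so that $\Phi(\mathbf 1)<\Phi(A)/2$. Define $\psi(W)=\mu((A-\mu(A))W)$. By (11), $\psi(Y_f)$ does not depend on $f$: it is zero if $N+P=1$, and otherwise the feedback determines $y$. Call this common value $c$. By (9), $|\psi(f)-c|\le\ell_f$. Therefore
$$\bar\ell\ge\frac12\sum_fw_f|\psi(f)-\psi(R)|\ge\frac12\big(\Phi(A)-\Phi(\mathbf 1)\big)\ge\frac{\Phi(A)}4.\qquad∎$$

### F. Proof of Theorem 3

*FNR.* Let $Z^t=\sum_{\tau\le t}(N^\tau-\alpha)$. An active round starts with $Z^{t-1}\le0$, and a fallback round decreases $Z$ by $\alpha$. Hence $Z^t\le1$ for all $t$, which is the first claim.

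*Weights.* Let $\mathcal L$ be the sum of $\bar\ell^t$ over the active rounds up to $T$. Consider the unnormalized weights in (4), each starting at $1$. Their total is at most $|\mathcal F|e^{-\mathcal L/4}$ after these rounds. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the best vote has weight at least $4^{-TE_T^*/4}$. Therefore
$$\mathcal L\le4\ln|\mathcal F|+(2\ln2)\,TE_T^*.\tag{12}$$

*Fallback rounds.* Up to any time, at most a fraction $\alpha/2$ of the active rounds are probes, and a probe has $N^t\le1$. By part 2 of Lemma 3, the sum of $N^t-\alpha$ over the active rounds up to any time $t\le T$ is at most $2\mathcal L$.

Let $T_0$ be the number of fallback rounds. If $T_0\ge1$ and $t$ is the last of them, then $-\alpha<Z^t\le2\mathcal L-\alpha T_0$. Hence
$$T_0\le1+2\mathcal L/\alpha.\tag{13}$$

*Active rounds.* Let $n=\lceil2/\alpha\rceil\le3/\alpha$. If level $j$ contains $\nu_j$ probes, it contains at most $n(\nu_j+1)$ rounds. Each of these has $\rho^t\le2^{-j}$, and each probe has $\rho^t>2^{-j-1}$. Summing over the levels and using part 3 of Lemma 3,
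$$\sum_{\text{active}}\rho^t\le2n\sum_{\text{probes}}\rho^t+2n\le\frac{96(K+1)}{\alpha\theta}\mathcal L+\frac6\alpha.\tag{14}$$

*FPR.* A fallback round has $P^t=1$. Combining part 1 of Lemma 3 with (13) and (14), and using $\theta\le1/4$,
$$\sum_{t=1}^TP^t\le T_0+2\sum_{\text{active}}\rho^t+2\mathcal L\le\frac{193(K+1)}{\alpha\theta}\mathcal L+\frac{13}\alpha.$$
Note that $\bar\Gamma=270(K+1)/(\alpha\theta)$ and $193\cdot2\ln2<270$. Substituting (12) gives
$$\sum_{t=1}^TP^t\le\bar\Gamma\big(TE_T^*+3\ln|\mathcal F|+1\big)\le\bar\Gamma\big(TE_T^*+6K^2\big).\qquad∎$$

*The first two rows of the table.* Suppose that the server can evaluate $E(f^t,Y^t)$ for every rule in the benchmark class. This is so for votes when the true mask is revealed, and for single sensors under local feedback. Use these errors in place of (3), and output $\mathbb 1\{R^t\ge1/2\}$ in every active round.

Every error of the server is then shared by at least half of the weight, so $N^t+P^t\le2\bar\ell^t$. Bounds (12) and (13) still hold for that class, and $\sum_tP^t\le1+4\mathcal L/\alpha$. The resulting factor is $(8\ln2)/\alpha<6/\alpha$.
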